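\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.5cm]{geometry}
\usepackage[authoryear]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\MMD}{\mathsf{MMD}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Prob}{\mathcal{P}_C}
\newcommand{\Kbar}{\overline{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact worst-case performance of greedy algorithms for minimising a Maximum Mean Discrepancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the approximation of a probability measure by $n$ points chosen one at a time among $C$ candidates. For a kernel bounded by one, the squared Maximum Mean Discrepancy (MMD) of Sequential Bayesian Quadrature (SBQ) is known to exceed that of the best probability measure on the candidates by at most $4/n$. We determine the worst-case excess exactly, for every $n\geq2$. It is at most $\pi^2/(4n)$, and equivalent to this quantity for large $n$. A look-ahead version of greedy MMD minimisation has the same worst case, with positive weights and a cost $O(nC)$ instead of $O(n^2C)$. No method that reads $n$ columns of the kernel matrix does better, even if it is randomised. A variant of kernel herding, which also costs $O(nC)$ and does not need to know $n$, comes asymptotically within $1.04\%$ of the optimum. When the $n$ points chosen receive equal weights, the optimal excess is equivalent to $(\log n)/(2n)$, so the logarithm in the known bounds cannot be removed.
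\end{abstract}

{\small\noindent{\bf keywords} Maximum Mean Discrepancy; sequential Bayesian quadrature; kernel herding; orthogonal greedy algorithm; minimax bound}

\section{Introduction and motivation}

\paragraph{Background.}
Kernel Herding (KH), Greedy MMD minimisation (GM) and SBQ approximate a probability measure $\mu$ by adding one support point per iteration, usually from a finite set of $C$ candidates. The natural benchmark is the smallest squared MMD, $M_C^2$, of a probability measure on that set. We call \emph{excess} the amount by which the squared MMD exceeds $M_C^2$.

For any strictly positive definite kernel bounded by one, \citet{P21} bounds the excess after $n$ iterations by $4/(n+13/3)$ for SBQ with free weights. His bound is $16/(n+3)$ for SBQ with weights summing to one, and for KH and GM with suitable step sizes. With equal weights the bounds have order $(\log n)/n$; see also \citet{R22} and \citet{T21}. The best constant we know of at this level of generality is $4$. It goes back to \citet{LBW96} and \citet{BCDD08}, who study greedy approximation in Hilbert spaces.

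More is known under additional assumptions. The constant is $1$ for a target in the convex hull of the candidates, that is, when $M_C=0$ \citep{DT96}. Entropy conditions give faster rates for the orthogonal greedy algorithm \citep{SX22,LS24}. \citet{KS26} carry these rates over to kernel quadrature, and obtain the optimal rate of SBQ for Sobolev kernels and a class of doubling measures. For a general kernel, their bound on the squared MMD of SBQ still has order $1/n$.

\paragraph{Claims and outline of the contents.}
We add no assumption to those of \citet{P21}. The exponent of $n$ then cannot be improved, and we determine the optimal bound itself. For SBQ we obtain the exact worst-case excess at every iteration, with asymptotic constant $\pi^2/4$ instead of $4$. We construct an algorithm with the same guarantee that has the cost of KH and returns a probability measure. A matching lower bound applies to every method that sees the kernel matrix through its diagonal and the columns of the points it selects. In the worst case, therefore, the extra cost of SBQ brings no gain. We also find the optimal asymptotic bound for equal weights.

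The earlier proofs for SBQ rest on a scalar recurrence for the excess, and discard the distance between the iterate and the benchmark at each step. We keep this distance, and use the fact that successive corrections are orthogonal.

\paragraph{Paper organisation.}
Section~\ref{S:basic} gives the notation and a table of results. Sections~\ref{S:KH}, \ref{S:GM} and \ref{S:SBQ} treat KH, GM and SBQ. Section~\ref{S:lower} contains the lower bounds, Section~\ref{S:random} deals with random candidates, and Section~\ref{S:concl} concludes. Theorems~\ref{Th:GM}, \ref{Th:SBQ} and \ref{Th:lower} together form the main result. The theorems are proved in Appendix~B, using identities collected in Appendix~A.

\section{Maximum Mean Discrepancy and incremental constructions}\label{S:basic}

\subsection{Maximum Mean Discrepancy}

Let $K$ be a measurable, strictly positive definite kernel on $\X$. Write $K_x=K(x,\cdot)$, and let $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ refer to the reproducing kernel Hilbert space. A signed measure $\nu$ with $\int\|K_x\|\,d|\nu|(x)<\infty$ has potential $P_\nu=\int K_x\,d\nu(x)$ and energy $\En(\nu)=\|P_\nu\|^2$. We assume that $\mu$ satisfies this integrability condition, and set
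\[
\MMD(\mu,\nu)=\|P_\mu-P_\nu\|.
\]
For a probability measure $\nu$ we define
\[
\tau(\nu)=\int K(x,x)\,d\nu(x),\qquad
V(\nu)=\int\|K_x-P_\nu\|^2\,d\nu(x)=\tau(\nu)-\En(\nu).
\]
The empirical measure of $n$ independent draws from $\nu$ has expected squared MMD equal to $\MMD^2(\mu,\nu)+V(\nu)/n$. Our algorithms compete with this value without knowing $\nu$.

\subsection{Incremental MMD minimisation}

Let $\X_C\subset\X$ be the set of $C$ candidates. Iteration $k$ selects $x_k\in\X_C$ and produces a measure $\xi_k$ on $\{x_1,\dots,x_k\}$, starting from $\xi_0=0$. Ties are broken arbitrarily.
\begin{itemize}
\item KH takes $x_k$ to maximise $P_\mu(x)-P_{\xi_{k-1}}(x)$. Its variants differ in how they update the weights.
\item GM with step sizes $\alpha_k$ takes $x_k$ to minimise the MMD of $\xi_k=(1-\alpha_k)\xi_{k-1}+\alpha_k\delta_{x_k}$.
\item SBQ minimises $\MMD(\mu,\xi_k)$ jointly over a new candidate $x_k$ and all $k$ real weights. The weights are either free or constrained to sum to one.
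\end{itemize}

\subsection{Notation}

We denote by $\Prob$ the set of probability measures on $\X_C$, and by $\xi_*$ the minimiser of $\MMD(\mu,\cdot)$ over $\Prob$. We put
\[
M_C=\MMD(\mu,\xi_*),\quad V_*=V(\xi_*),\quad
\Kbar_C=\max_{x\in\X_C}K(x,x),\quad \Kbar=\sup_{x\in\X}K(x,x),
\]
so that $V_*\leq\Kbar_C\leq\Kbar$. Throughout, $2\leq n\leq C$. For $0<\theta\leq\pi/(2n)$ and $\nu\in\Prob$, define
\begin{equation}\label{Gamma}
\Gamma_n(\theta,\nu)=\frac{(1-\cos^{2n}\theta)\,V(\nu)+\cos^2(n\theta)\,\En(\nu)}{\sin^2(n\theta)}.
\end{equation}
Let $\theta_n$ be the unique root of $\sin(n\theta)=\cos^n\theta$ in $(0,\pi/(2n))$, and set
\begin{equation}\label{constants}
\eta_n=1-\cos^{2n}\frac{\pi}{2n},\qquad \gamma_n=\cot^2(n\theta_n).
\end{equation}
Then $\Gamma_n(\pi/(2n),\nu)=\eta_nV(\nu)$ and $\Gamma_n(\theta_n,\nu)=\gamma_n\tau(\nu)$. For example, $\eta_2=3/4$ and $\gamma_2=9/16$. Appendix~A shows that
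\begin{equation}\label{asympt}
\max\{\eta_n,\gamma_n\}\leq\frac{\pi^2}{4n},\qquad
\lim_{n\to\infty}n\eta_n=\lim_{n\to\infty}n\gamma_n=\frac{\pi^2}{4}\simeq2.467.
\end{equation}
Table~\ref{Tb} compares our bounds with the earlier ones.

\begin{table}[ht]
\centering\small
\caption{\small Bounds on $\MMD^2(\mu,\xi_n)-M_C^2$. A dagger marks bounds that are optimal for every $n$, in the sense of Theorem~\ref{Th:lower}. In the last three rows the earlier bound is that of standard KH, with step sizes $2/(k+1)$ or, in the last row, $1/k$. The earlier bounds involving $\Kbar_C$ are halved when $K\geq0$.}\label{Tb}
\medskip
\begin{tabular}{lllcl}
\toprule
Method & \citet{P21} & This paper & Th. & Cost\\
\midrule
SBQ, free weights & $4\Kbar/(n+13/3)$ & $\gamma_n\Kbar_C$ and $\eta_nV_*$ $^\dagger$ & \ref{Th:SBQ} & $O(n^2C)$\\
SBQ, total mass one & $16\Kbar_C/(n+3)$ & $\eta_nV_*$ $^\dagger$ & \ref{Th:SBQ} & $O(n^2C)$\\
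KH, optimal free weights & $4\Kbar/(n+13/3)$ & $\pi^2(\det\mathbf K_n)^{1/n}/(4n)$ & \ref{Th:IWO} & $O(n^2C)$\\
Algorithm~\ref{A:memory} & $16\Kbar_C/(n+3)$ & $2.493\,\Kbar_C/n$ & \ref{Th:memory} & $O(nC)$\\
Algorithm~\ref{A:ahead} & $16\Kbar_C/(n+3)$ & $\gamma_n\Kbar_C$ or $\eta_nV_*$ $^\dagger$ & \ref{Th:GM} & $O(nC)$\\
Algorithm~\ref{A:ahead}, equal weights & $4\Kbar_C\frac{2+\log n}{n+1}$ & $\Kbar_C\frac{2+\log n}{2n}$ & \ref{Th:GM} & $O(nC)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Performance analysis of kernel herding with optimised weights}\label{S:KH}

\subsection{Optimisation of all the weights}

Suppose that each KH selection is followed by an unconstrained optimisation of all the weights. This is Algorithm~3-(\textit{iii}) of \citet{P21}. It stops if $P_\mu-P_{\xi_k}\leq0$ on $\X_C$, and otherwise selects a new point. Let $\sigma_k$ be the distance from $K_{x_k}$ to the span of $K_{x_1},\dots,K_{x_{k-1}}$, and let $\mathbf K_n=(K(x_i,x_j))_{i,j\leq n}$.

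\begin{thm}\label{Th:IWO}
If the algorithm stops at $\xi_k$, then $\MMD(\mu,\xi_k)\leq M_C$. If it performs $n$ iterations, then
\[
\MMD^2(\mu,\xi_n)-M_C^2\leq\frac{\pi^2}{4\sum_{k=1}^n\sigma_k^{-2}}
\leq\frac{\pi^2(\det\mathbf K_n)^{1/n}}{4n}\leq\frac{\pi^2\Kbar_C}{4n}.
\]
\end{thm}

The first two bounds can be evaluated during the run. The idea of exploiting $\sum_k\sigma_k^{-2}$ is due to \citet{SX22}, and \citet{LS24} work directly with $\prod_k\sigma_k$.

\subsection{Optimisation of three coefficients}

Almost the same guarantee can be had at linear cost, by storing one weighted sum of past iterates. The device is borrowed from subspace methods for smooth optimisation \citep{NZ05}, where it goes back to Nemirovski.

\begin{algo}[KH with limited memory]\label{A:memory}
Set $\xi_0=\zeta_0=0$. For $k=1,2,\dots$:
\begin{enumerate}
\item choose $x_k\in\X_C$ maximising $P_\mu(x)-P_{\xi_{k-1}}(x)$;
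\item set $\zeta_k=\zeta_{k-1}+k\,\xi_{k-1}$;
\item let $\xi_k$ minimise $\MMD(\mu,\cdot)$ over the linear span of $\xi_{k-1}$, $\zeta_k$ and $\delta_{x_k}$.
\end{enumerate}
\end{algo}

The weights of $\xi_k$ and $\zeta_k$, and their potentials on $\X_C$, are stored as vectors of length $C$. Step~3 is a least-squares problem in three unknowns. Each iteration thus needs one kernel column and $O(C)$ operations.

\begin{thm}\label{Th:memory}
For every $n$, Algorithm~\ref{A:memory} satisfies
\[
\MMD^2(\mu,\xi_n)\leq M_C^2+\frac{\kappa\,\Kbar_C}{n},\qquad
\kappa=2\sqrt2\,\log(1+\sqrt2)<2.493.
\]
\end{thm}

\section{Performance analysis of look-ahead greedy MMD minimisation}\label{S:GM}

We now fix $n$ and the final weights $w_1,\dots,w_n>0$, with $\sum_kw_k=1$. After $k$ iterations the mass $T_k=\sum_{l>k}w_l$ is still unassigned. The algorithm keeps a forecast $\psi_k$ of where this mass will go, and chooses $x_k$ to minimise the MMD of the completed measure $\xi_k+T_k\psi_k$.

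A \emph{schedule} consists of such weights and of numbers $U_0,\dots,U_n$ satisfying
\begin{equation}\label{schedule}
A_k:=U_k-T_k^2>0,\qquad U_{k-1}=U_k+\frac{w_k^2U_k}{A_k},\qquad k=1,\dots,n.
\end{equation}
We put $t_k=w_kT_k/A_k$ and $b_k=w_k+t_kT_k$.

\begin{algo}[Look-ahead GM]\label{A:ahead}
Given a schedule, set $\xi_0=\psi_0=0$. For $k=1,\dots,n$:
\begin{enumerate}
\item choose $x_k\in\X_C$ minimising
$b_kK(x,x)+2\bigl[P_{\xi_{k-1}}(x)+T_k(1-t_k)P_{\psi_{k-1}}(x)-P_\mu(x)\bigr]$;
\item set $\xi_k=\xi_{k-1}+w_k\delta_{x_k}$ and $\psi_k=(1-t_k)\psi_{k-1}+t_k\delta_{x_k}$.
\end{enumerate}
Return the probability measure $\xi_n$.
\end{algo}

Both potentials are updated from the column $K(x_k,\cdot)$, so the total cost is $O(nC)$. We use two schedules, which are checked in Appendix~A. The \emph{trigonometric schedule} with angle $\theta\in(0,\pi/(2n)]$ is
\begin{equation}\label{trig}
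w_k=\frac{\cos^{k-1}\theta\,\sin\theta\,\cos((n-k)\theta)}{\sin(n\theta)},\qquad
U_k=\frac{\cos^{2k}\theta}{\sin^2(n\theta)}.
\end{equation}
The \emph{uniform schedule} has $w_k=1/n$ and $U_n=1$, the other $U_k$ being computed backwards from \eqref{schedule}.

\begin{thm}\label{Th:GM}
(i) With the trigonometric schedule, Algorithm~\ref{A:ahead} satisfies
\begin{equation}\label{main}
\MMD^2(\mu,\xi_n)\leq\MMD^2(\mu,\nu)+\Gamma_n(\theta,\nu)\quad\text{for all }\nu\in\Prob.
\end{equation}
Its excess is thus at most $\gamma_n\Kbar_C$ for $\theta=\theta_n$, and at most $\eta_nV_*$ for $\theta=\pi/(2n)$.

(ii) With the uniform schedule, the empirical measure $\xi_n$ satisfies
\[
\MMD^2(\mu,\xi_n)\leq M_C^2+\Kbar_C\,\frac{2+\log n}{2n}.
\]
\end{thm}

\begin{rmk}
The proof derandomises Maurey's sampling argument \citep{Pi81}, with a penalty that makes the choice of $x_k$ independent of the unknown $\nu$. Backward recursions resembling \eqref{schedule} occur in minimax online prediction \citep{TW00}. Optimising the multipliers of a proof, and then building a matching example, is the approach of performance estimation for gradient methods \citep{DrT14,D17}.
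\end{rmk}

\section{Performance analysis of SBQ}\label{S:SBQ}

SBQ attains these bounds without modification, and so for all $n$ simultaneously. A schedule appears only in the proof.

\begin{thm}\label{Th:SBQ}
(i) SBQ with free weights satisfies \eqref{main} for every $n$ and every $\theta\in(0,\pi/(2n)]$. In particular,
\[
\MMD^2(\mu,\xi_n)\leq M_C^2+\min\{\gamma_n\Kbar_C,\ \eta_nV_*\}\leq M_C^2+\frac{\pi^2V_*}{4n}.
\]
(ii) SBQ with weights summing to one satisfies, for every $n$ and every $\nu\in\Prob$,
\[
\MMD^2(\mu,\xi_n)\leq\MMD^2(\mu,\nu)+\Bigl(1-\cos^{2n}\frac{\pi}{2n}\Bigr)V(\nu).
\]
\end{thm}

\begin{rmk}\label{R:OGA}
Consider a dictionary of unit vectors in a Hilbert space, and let $\|y\|_{\mathcal L_1}$ be the gauge of its closed symmetric convex hull. The same argument shows that the orthogonal greedy algorithm and forward stepwise regression, applied to any $f$, satisfy
\[
\|f-f_n\|^2\leq\|f-y\|^2+\frac{\pi^2}{4n}\,\|y\|_{\mathcal L_1}^2\quad\text{for all }y;
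\]
see the end of the proof of Theorem~\ref{Th:IWO}. This replaces the constant $4$ of \citet{BCDD08} by $\pi^2/4$, which is optimal by Theorem~\ref{Th:lower}.
\end{rmk}

\section{Lower bounds}\label{S:lower}

A \emph{problem} is a quadruple $(\X,K,\mu,\X_C)$. A \emph{column method} treats the candidates as labels. It is given $\En(\mu)$, and $K(x,x)$ and $P_\mu(x)$ for all $x\in\X_C$. At iteration $k$ it chooses $x_k\in\X_C$, possibly at random and possibly repeating an earlier choice, and learns $K(x_k,x)$ for all $x\in\X_C$. After $n$ iterations it returns any signed measure $\xi_n$ on $\{x_1,\dots,x_n\}$. Its computing time is unlimited. All the algorithms above, and all those analysed by \citet{P21}, are column methods.

\subsection{Arbitrary weights}

\begin{thm}\label{Th:lower}
Fix $\delta\in(0,1)$ and a column method. Each lower bound below holds with probability at least $1-\delta$.

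(i) For every $n\geq2$ and $\theta\in(0,\pi/(2n)]$, there are a problem with $K(x,x)$ constant on $\X_C$ and a measure $\nu\in\Prob$ with $V(\nu)>0$ such that
\[
\MMD^2(\mu,\xi_n)\geq\MMD^2(\mu,\nu)+(1-\delta)\,\Gamma_n(\theta,\nu).
\]
For $\theta=\theta_n$ this gives $\MMD^2(\mu,\xi_n)\geq M_C^2+(1-\delta)\gamma_n\Kbar_C$.

(ii) There are $n_\delta$ and $c_\delta$, depending only on $\delta$, such that for every $n\geq n_\delta$ some problem has $K\geq0$, $K(x,x)=1$ on all of $\X$, $M_C^2\leq c_\delta/n$, and
\[
\MMD^2(\mu,\xi_n)\geq M_C^2+(1-\delta)\,\frac{\pi^2}{4n}.
\]
\end{thm}

For SBQ with free weights, and for Algorithm~\ref{A:ahead} with the corresponding angle, we therefore have
\[
\sup_{\text{problems}}\frac{\MMD^2(\mu,\xi_n)-M_C^2}{\Kbar_C}=\gamma_n,\qquad
\sup_{\substack{\text{problems}\\ \nu\in\Prob,\ V(\nu)>0}}\frac{\MMD^2(\mu,\xi_n)-\MMD^2(\mu,\nu)}{V(\nu)}=\eta_n,
\]
and no column method has a smaller value. The second equality also holds for SBQ with total mass one. Part~(ii) shows that $\pi^2/4$ remains optimal when $\Kbar$ replaces $\Kbar_C$, the kernel is nonnegative, and $M_C^2=O(1/n)$.

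Standard GM with the step sizes of \citet{P21} does not reach the bound $\eta_nV(\nu)$.

\begin{thm}\label{Th:four}
For every $n$, there are a problem and a measure $\nu\in\Prob$ with $V(\nu)>0$ such that GM with $\alpha_k=2/(k+1)$ gives
$\MMD^2(\mu,\xi_n)\geq\MMD^2(\mu,\nu)+(4-o(1))\,V(\nu)/n$ as $n\to\infty$.
\end{thm}

\subsection{Empirical measures}

\begin{thm}\label{Th:log}
Fix $n\geq2$, $r\geq2$, $\delta\in(0,1)$ and a column method that returns $\xi_n=n^{-1}\sum_{k=1}^n\delta_{x_k}$. There is a problem with $K\geq0$, $K(x,x)=1$ on $\X$ and $M_C^2\leq1/n+1/(4r)$ such that, with probability at least $1-\delta$,
\[
\MMD^2(\mu,\xi_n)\geq M_C^2+\frac{1-2/r}{2n}\,\log\frac{n+r+1}{r+1}.
\]
\end{thm}

Take $r=2+\log n$ and compare with Theorem~\ref{Th:GM}-(ii). The optimal worst-case excess for these methods is then $(1+o(1))\,\Kbar_C(\log n)/(2n)$. In particular, the logarithm in the general bounds for KH and GM with $\alpha_k=1/k$ \citep[Theorems~1 and 5]{P21} is necessary.

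\begin{rmk}
The logarithm comes from having to keep every point examined. Let $\xi_n$ be given by Theorem~\ref{Th:GM}-(i) with $\theta=\theta_n$. For $k=1,\dots,n$, choose $x_k'$ in its support to minimise the MMD of $n^{-1}\sum_{l\leq k}\delta_{x_l'}+(1-k/n)\xi_n$. Averaging over $x_k'\sim\xi_n$, as in Maurey's argument, shows that each step adds at most $V(\xi_n)/n^2$ to the squared MMD. This second pass costs $O(n^2)$ and yields an empirical measure with excess at most $(1+\pi^2/4)\Kbar_C/n$.
\end{rmk}

\section{Random candidate sets}\label{S:random}

Let the candidates be drawn independently from a non-atomic $\mu$ with $\tau(\mu)<\infty$, and let $\mu_C$ be their empirical measure. Then $\mathsf E\,\MMD^2(\mu,\mu_C)=V(\mu)/C$ and $\mathsf E\,V(\mu_C)=(1-1/C)V(\mu)$. Taking $\nu=\mu_C$ in Theorems~\ref{Th:GM} and \ref{Th:SBQ} gives
\[
\mathsf E\,\MMD^2(\mu,\xi_n)\leq V(\mu)\Bigl[\frac1C+\Bigl(1-\frac1C\Bigr)\eta_n\Bigr]
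\]
for both versions of SBQ, and for Algorithm~\ref{A:ahead} with $\theta=\pi/(2n)$. The kernel need not be bounded. We do not claim that this averaged bound is optimal.

\section{Conclusions}\label{S:concl}

For general kernels, the best guarantee on the excess available from $n$ kernel columns is exactly $\gamma_n\Kbar_C\sim\pi^2\Kbar_C/(4n)$. SBQ attains it at every iteration, and look-ahead GM attains it at linear cost. The extremal kernels depend on $n$, so the lower bounds are compatible with faster rates for a fixed smooth kernel.

Algorithm~\ref{A:ahead} needs $n$ in advance, and Algorithm~\ref{A:memory} may produce negative weights. We do not know whether a linear-cost method with neither drawback can reach $\pi^2/4$. Our proofs also do not cover the fully corrective Frank--Wolfe algorithm or the coordinate-descent variant of SBQ, whose corrections need not be orthogonal.

\appendix
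\section*{Appendix A: identities for schedules}

For a schedule, put $A_0=U_0-1$ and $\lambda_k=U_{k-1}-U_k$.

\begin{lemma}\label{L:schedule}
Every schedule satisfies, for $k=1,\dots,n$,
\begin{equation}\label{ids}
A_kt_k=w_kT_k,\qquad \lambda_k=w_kb_k=w_k^2+A_kt_k^2,\qquad A_{k-1}=A_k(1-t_k)^2.
\end{equation}
Moreover, for all real $\rho$ and $h$,
\begin{equation}\label{key}
(w_k\rho+T_kh)^2-h^2=(U_{k-1}-1)\rho^2-(U_k-1)(\rho^2-h^2)-A_k(h-t_k\rho)^2.
\end{equation}
\end{lemma}

\begin{proof}
The first identity defines $t_k$. The second follows from $\lambda_k=w_k^2(1+T_k^2/A_k)$. Since $T_{k-1}=T_k+w_k$,
\[
A_{k-1}=A_k+\lambda_k-2w_kT_k-w_k^2=A_k+A_kt_k^2-2A_kt_k.
\]
On the right of \eqref{key}, the coefficients of $\rho^2$, $\rho h$ and $h^2$ are $\lambda_k-A_kt_k^2=w_k^2$, $2A_kt_k=2w_kT_k$ and $U_k-1-A_k=T_k^2-1$, as on the left.
\end{proof}

\paragraph{The trigonometric schedule.}
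Write $S=\sin(n\theta)$. The numbers $\cos^k\theta\,\sin((n-k)\theta)/S$ equal $1$ at $k=0$ and $0$ at $k=n$. By the addition formula, their successive decrements are the positive weights in \eqref{trig}. These weights therefore sum to one, and
\[
T_k=\frac{\cos^k\theta\,\sin((n-k)\theta)}{S},\qquad
A_k=\frac{\cos^{2k}\theta\,\cos^2((n-k)\theta)}{S^2}>0\quad(k\geq1).
\]
Hence $w_k^2U_k/A_k=\cos^{2k-2}\theta\,\sin^2\theta/S^2=U_{k-1}-U_k$, which is \eqref{schedule}. Substitution gives
\begin{equation}\label{tb}
t_k=\tan\theta\,\tan((n-k)\theta),\qquad
b_k=\frac{\cos^{k-1}\theta\,\sin\theta}{S\cos((n-k)\theta)},\qquad
b_k=(1+t_k)\,b_{k+1}\quad(k<n).
\end{equation}
The last equality uses $1+t_k=\cos((n-k-1)\theta)/[\cos\theta\,\cos((n-k)\theta)]$. Finally,
\begin{equation}\label{GammaU}
\Gamma_n(\theta,\nu)=(U_0-1)\En(\nu)+(U_0-U_n)V(\nu)=(U_0-1)\tau(\nu)+(1-U_n)V(\nu).
\end{equation}

\paragraph{The uniform schedule.}
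Backward induction gives $U_k\geq1>T_k^2$ for $k\geq1$. So the schedule is well defined, and $U_k/A_k\leq1/(1-T_k^2)$. With $T_k=1-k/n$,
\begin{equation}\label{unif}
U_0-1=\sum_{k=1}^n\lambda_k\leq\sum_{k=1}^n\frac1{k(2n-k)}
=\frac1{2n}\sum_{k=1}^n\Bigl(\frac1k+\frac1{2n-k}\Bigr)\leq\frac{2+\log n}{2n}.
\end{equation}

\paragraph{Proof of \eqref{asympt}.}
The numbers $\eta_n$ and $\gamma_n$ are the values of $(1-\cos^{2n}\theta)/\sin^2(n\theta)$ at $\pi/(2n)$ and $\theta_n$. The upper bound follows from $1-\cos^{2n}\theta\leq n\sin^2\theta\leq n\theta^2$ and $\sin(n\theta)\geq2n\theta/\pi$. Since $\sin(n\theta_n)\geq\cos^n(\pi/(2n))\to1$, we have $n\theta_n\to\pi/2$. For both angles the denominator thus tends to $1$ and the numerator is equivalent to $\pi^2/(4n)$.

\section*{Appendix B: proofs}

We write $m=P_\mu$. Theorems~\ref{Th:IWO} and \ref{Th:SBQ} rest on the following identity.

\begin{lemma}\label{L:proj}
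Let $m,y,e_1,\dots,e_n$ belong to a real Hilbert space, the $e_k$ being pairwise orthogonal and each of norm $1$ or $0$. Let $Q_k$ be the orthogonal projector onto $\{e_1,\dots,e_k\}^\perp$, with $Q_0$ the identity. Put
\[
\beta_k=\ip{m}{e_k},\qquad h_k=\ip{y}{e_k},\qquad G_k=\ip{Q_km}{y}.
\]
If $w_1,\dots,w_n\geq0$ sum to one and $T_k=\sum_{l>k}w_l$, then
\begin{equation}\label{proj}
\|Q_nm\|^2-\|m-y\|^2+\|Q_ny\|^2=\sum_{k=1}^n\bigl[2w_kG_{k-1}+2T_k\beta_kh_k-\beta_k^2-h_k^2\bigr].
\end{equation}
If $G_{k-1}\leq\beta_k\rho_k$ for some real $\rho_k$, the $k$th term is at most $(w_k\rho_k+T_kh_k)^2-h_k^2$.
\end{lemma}

\begin{proof}
Since $\|m-y\|^2=\sum_k(\beta_k-h_k)^2+\|Q_nm-Q_ny\|^2$, the left side of \eqref{proj} equals $2G_n-\sum_k(\beta_k-h_k)^2$. For each $k$ we have $G_n=G_{k-1}-\sum_{l\geq k}\beta_lh_l$. Averaging with the weights $w_k$ gives
\[
G_n=\sum_kw_kG_{k-1}-\sum_k(1-T_k)\beta_kh_k,
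\]
and \eqref{proj} follows. If $G_{k-1}\leq\beta_k\rho_k$, the $k$th term is at most $2\beta_k(w_k\rho_k+T_kh_k)-\beta_k^2-h_k^2$. Maximising over $\beta_k$ gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th:IWO}]
Let $y=P_{\xi_*}$, and let $e_1,e_2,\dots$ be the Gram--Schmidt orthonormalisation of $K_{x_1},K_{x_2},\dots$. Then $m-P_{\xi_k}=Q_km$. If the algorithm stops at $\xi_k$, then $\ip{Q_km}{y}\leq0$. Hence $\|Q_km\|^2\leq\ip{Q_km}{m-y}$, and $\|Q_km\|\leq M_C$.

Otherwise, since $\xi_*$ is a probability measure, the selection rule gives
\[
G_{k-1}\leq\ip{Q_{k-1}m}{K_{x_k}}=\beta_k\sigma_k.
\]
Apply Lemma~\ref{L:proj} with $\rho_k=\sigma_k$ and maximise each term over $h_k$. For any positive weights summing to one,
\begin{equation}\label{weights}
\|Q_nm\|^2-\|m-y\|^2\leq\sum_{k=1}^n\frac{w_k^2\rho_k^2}{1-T_k^2}.
\end{equation}
Choose $T_k=\cos\vartheta_k$, where $\vartheta_k=\frac\pi2\sum_{l\leq k}\rho_l^{-2}\big/\sum_{l\leq n}\rho_l^{-2}$. Then $w_k\leq(\vartheta_k-\vartheta_{k-1})\sin\vartheta_k$, so the right side of \eqref{weights} is at most
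\[
\sum_k\rho_k^2(\vartheta_k-\vartheta_{k-1})^2=\frac{\pi^2}{4\sum_k\rho_k^{-2}}.
\]
The other bounds follow from the inequality between harmonic and geometric means, $\det\mathbf K_n=\prod_k\sigma_k^2$ and $\sigma_k^2\leq\Kbar_C$.

For Remark~\ref{R:OGA}, take $m=f$ and choose the signs of the $e_k$ so that $\beta_k\geq0$, with $e_k=0$ if the span does not grow. Both algorithms ensure $|\ip{Q_{k-1}m}{g}|\leq\beta_k$ for every $g$ in the dictionary. The argument therefore applies with $\rho_k=\|y\|_{\mathcal L_1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th:memory}]
Let $y=P_{\xi_*}$, $r_k=m-P_{\xi_k}$, $d_k=\|r_k\|^2$ and $\beta_k=(d_{k-1}-d_k)^{1/2}$. Step~3 does at least as well as adding the best multiple of $\delta_{x_k}$ to $\xi_{k-1}$. Thus $\beta_k^2\geq\ip{r_{k-1}}{K_{x_k}}^2/\Kbar_C$, and Step~1 gives
\begin{equation}\label{gain}
\ip{r_{k-1}}{y}\leq\Kbar_C^{1/2}\beta_k.
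\end{equation}
Fix $n$, and put
\[
w_k=\frac{2k}{n(n+1)},\qquad W_k=\sum_{l\leq k}w_l=\frac{k(k+1)}{n(n+1)},\qquad z_k=\sum_{l\leq k}w_lr_{l-1}.
\]
The vector $z_k-W_km$ is a multiple of $P_{\zeta_k}$, and $r_k$ is orthogonal to $P_{\xi_k}$ and $P_{\zeta_k}$. Hence $\ip{r_k}{m}=d_k$ and $\ip{r_k}{z_k}=W_kd_k$. Using $z_k=z_{k-1}+w_kr_{k-1}$ and $d_{k-1}=d_n+\sum_{l=k}^n\beta_l^2$, we obtain
\begin{align*}
\|z_n\|^2&=\sum_k(W_k^2-W_{k-1}^2)\,d_{k-1}=d_n+\sum_kW_k^2\beta_k^2,\\
\ip{z_n}{m}&=\sum_kw_kd_{k-1}=d_n+\sum_kW_k\beta_k^2.
\end{align*}
Together with \eqref{gain}, this gives
\begin{align*}
M_C^2\geq2\ip{z_n}{m-y}-\|z_n\|^2
&\geq d_n+\sum_k\bigl[W_k(2-W_k)\beta_k^2-2\Kbar_C^{1/2}w_k\beta_k\bigr]\\
&\geq d_n-\Kbar_C\sum_k\frac{w_k^2}{W_k(2-W_k)}.
\end{align*}
Now $w_k^2/W_k\leq4/[n(n+1)]$ and $W_k\leq[(k+1)/(n+1)]^2$. The function $f(u)=1/(2-u^2)$ increases from $1/2$ to $1$ on $[0,1]$, so $f(1)\leq f(0)+f(1/(n+1))$. The last sum is therefore at most
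\[
\frac4{n(n+1)}\sum_{j=2}^{n+1}f\Bigl(\frac j{n+1}\Bigr)
\leq\frac4{n(n+1)}\sum_{j=0}^{n}f\Bigl(\frac j{n+1}\Bigr)
\leq\frac4n\int_0^1f(u)\,du=\frac\kappa n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th:GM}]
Take any schedule and any $\nu\in\Prob$. Let $y=P_\nu$ and
\[
F_k=\|P_{\xi_k}+T_ky-m\|^2+A_k\|y-P_{\psi_k}\|^2,\qquad k=0,\dots,n.
\]
For $k\geq1$ we have $F_k=\Phi_k(K_{x_k})$, where
\[
\Phi_k(\phi)=\|P_{\xi_{k-1}}+w_k\phi+T_ky-m\|^2+A_k\|y-(1-t_k)P_{\psi_{k-1}}-t_k\phi\|^2.
\]
By \eqref{ids}, the terms in $\ip{\phi}{y}$ cancel. Up to a term independent of $\phi$, $\Phi_k(\phi)$ equals
\[
w_k\bigl[b_k\|\phi\|^2+2\ip{\phi}{P_{\xi_{k-1}}+T_k(1-t_k)P_{\psi_{k-1}}-m}\bigr].
\]
Hence $x_k$ minimises $\Phi_k(K_x)$ over $\X_C$. Since $\Phi_k$ is quadratic with leading term $\lambda_k\|\phi\|^2$,
\[
F_k\leq\int\Phi_k(K_x)\,d\nu(x)=\Phi_k(y)+\lambda_kV(\nu)=F_{k-1}+\lambda_kV(\nu).
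\]
The last equality uses $w_k+T_k=T_{k-1}$ and $A_k(1-t_k)^2=A_{k-1}$. Summing over $k$,
\[
\MMD^2(\mu,\xi_n)\leq F_n\leq\MMD^2(\mu,\nu)+(U_0-1)\En(\nu)+(U_0-U_n)V(\nu).
\]
Part (i) follows from \eqref{GammaU}. For (ii), $U_n=1$, so the last two terms add up to $(U_0-1)\tau(\nu)$. Apply \eqref{unif} and take $\nu=\xi_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th:SBQ}]
Let $\nu\in\Prob$ and $\Delta=\MMD^2(\mu,\xi_n)-\MMD^2(\mu,\nu)$.

(i) Put $y=P_\nu$. Orthonormalise $K_{x_1},\dots,K_{x_n}$ into $e_1,\dots,e_n$, with signs such that $\beta_k\geq0$. Then $m-P_{\xi_k}=Q_km$. Adding a new candidate $x$ at iteration $k$ reduces the squared MMD by $\ip{Q_{k-1}m}{K_x}^2/\|Q_{k-1}K_x\|^2$. SBQ achieves the largest reduction, which is $\beta_k^2$. Therefore
\begin{equation}\label{greedy}
\ip{Q_{k-1}m}{K_x}\leq\beta_k\|Q_{k-1}K_x\|\quad\text{for all }x\in\X_C,
\end{equation}
both sides being zero at points already selected. By Jensen's inequality,
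\[
\int\|Q_{k-1}K_x\|^2d\nu(x)=\tau(\nu)-\sum_{l<k}\int\ip{K_x}{e_l}^2d\nu(x)\leq\tau(\nu)-\sum_{l<k}h_l^2=:\rho_k^2,
\]
where we take $\rho_k\geq0$. Integrating \eqref{greedy} and applying the Cauchy--Schwarz inequality gives $G_{k-1}\leq\beta_k\rho_k$. With $D=\|Q_ny\|^2$, we have
\[
\rho_1^2=\tau(\nu),\qquad\rho_{k+1}^2=\rho_k^2-h_k^2,\qquad\rho_{n+1}^2=V(\nu)+D.
\]
Apply Lemma~\ref{L:proj} with the weights \eqref{trig}. By \eqref{key}, the $k$th term of \eqref{proj} is at most
\begin{equation}\label{tele}
(U_{k-1}-1)\rho_k^2-(U_k-1)\rho_{k+1}^2.
\end{equation}
The sum telescopes to $\Delta+D\leq(U_0-1)\tau(\nu)+(1-U_n)(V(\nu)+D)$. Since $U_nD\geq0$, \eqref{GammaU} gives $\Delta\leq\Gamma_n(\theta,\nu)$.

(ii) Translate by $K_{x_1}$: replace $K_x$ by $K_x-K_{x_1}$, and take $m=P_\mu-K_{x_1}$ and $y=P_\nu-K_{x_1}$. This changes neither $V(\nu)$ nor the MMD of a measure of total mass one. Affine spans of the selected vectors become linear spans. From iteration $2$ onwards, the algorithm is thus that of part (i) for the translated vectors, with $e_1=0$ and $\beta_1=h_1=0$.

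The bound \eqref{tele} consequently holds for $k\geq2$, now with
\[
\rho_2^2=\int\|K_x-K_{x_1}\|^2d\nu(x)=V(\nu)+\|y\|^2,
\]
and again $\rho_{n+1}^2=V(\nu)+D$. The point $x_1$ minimises $\|P_\mu-K_x\|^2$. Averaging over $x\sim\nu$ gives $\|m\|^2\leq\|m-y\|^2+V(\nu)$, that is, $2G_0\leq\rho_2^2$. The first term of \eqref{proj} is therefore at most $w_1\rho_2^2$, and
\[
\Delta+D\leq(w_1+U_1-1)\rho_2^2+(1-U_n)(V(\nu)+D).
\]
For $\theta=\pi/(2n)$ we have $w_1=\sin^2\theta$, $U_1=\cos^2\theta$ and $1-U_n=\eta_n\leq1$. Hence $\Delta\leq\eta_nV(\nu)$.
\end{proof}

\paragraph{A family of problems for Theorems~\ref{Th:lower} and \ref{Th:log}.}
The construction is a resisting oracle in the sense of \citet{NY83}, with near-duplicate candidates added to handle randomisation. The vectors denoted below by $e_k$ ($k\geq0$), $f_x$ and $g_j$ together form an orthonormal family.

Take $h_1,\dots,h_n\geq0$ with $\sum_kh_k^2<1$, and $h_k=0$ for $k>n$. Define
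\[
\rho_k=\Bigl(1-\sum_{l<k}h_l^2\Bigr)^{1/2},\qquad
a_k=\sum_{l=1}^{k-1}h_le_l+\rho_ke_k,\qquad y=\sum_{l=1}^nh_le_l.
\]
The $a_k$ are unit vectors, and $\ip{a_j}{a_k}$ has the same value for all $k>j$.

Take integers $L,R\geq2$ and reals $\varepsilon,p\geq0$ and $\sigma,\sigma'>0$. There are $C=LR^n$ candidates, and each has a \emph{type} $j(x)\in\{1,\dots,n+L\}$. For $k=1,\dots,n+1$, exactly $LR^{n+1-k}$ candidates have type at least $k$. Each type above $n$ occurs once. Candidate $x$ has feature vector
\[
\varepsilon e_0+a_{j(x)}+\sigma f_x.
\]
The set $\X$ contains $n$ further points, with features $pe_0+\sigma'g_j$, $j=1,\dots,n$, and $\mu$ is uniform on these points. Let $K$ be the inner product of features. It is nonnegative, and strictly positive definite because the features are linearly independent. On $\X_C$, both $K(x,x)=1+\varepsilon^2+\sigma^2$ and $P_\mu(x)=\varepsilon p$ are constant.

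A signed measure $\xi$ on $\X_C$, with weights $\omega_x$ and total mass $s$, satisfies
\begin{equation}\label{hardxi}
\MMD^2(\mu,\xi)=\frac{\sigma'^2}{n}+(p-\varepsilon s)^2+\Bigl\|\sum_x\omega_xa_{j(x)}\Bigr\|^2+\sigma^2\sum_x\omega_x^2.
\end{equation}
Let $\nu$ be uniform on the $L$ candidates of type above $n$. Then
\begin{equation}\label{hardnu}
\MMD^2(\mu,\nu)=\frac{\sigma'^2}{n}+(p-\varepsilon)^2+\|y\|^2+\frac{\rho_{n+1}^2+\sigma^2}{L},\qquad
V(\nu)=\Bigl(1-\frac1L\Bigr)(\rho_{n+1}^2+\sigma^2).
\end{equation}

\begin{lemma}\label{L:hide}
Let $R\geq n/\delta$. For every column method, the types can be assigned so that, with probability at least $1-\delta$, $j(x_k)\leq k$ for all $k\leq n$.
\end{lemma}

\begin{proof}
Assign the types uniformly at random, with the prescribed multiplicities. The initial data do not depend on the assignment. Let $\mathcal F_k$ be generated by the method's internal randomness and the sets of candidates of types $1,\dots,k$. Let $\Omega_k$ be the event that $j(x_i)\leq i$ for all $i\leq k$.

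The column of a candidate of type $j$ is determined by that candidate and the sets of types $1,\dots,j$. By induction, $\Omega_{k-1}\in\mathcal F_{k-1}$, and on $\Omega_{k-1}$ the points $x_1,\dots,x_k$ are $\mathcal F_{k-1}$-measurable. Given $\mathcal F_{k-1}$, a candidate of type at least $k$ has type above $k$ with probability $1/R$. Hence $\Omega_{k-1}\setminus\Omega_k$ has probability at most $1/R$, and $\Omega_n$ has probability at least $1-n/R$. Some fixed assignment does at least as well as this average.
\end{proof}

For a deterministic method, $C=n+L$ candidates suffice: use one of each type, and give type $k$ to the $k$th distinct candidate chosen.

\begin{proof}[Proof of Theorem~\ref{Th:lower}]
First let $\theta<\pi/(2n)$ and use the trigonometric schedule, so that $0\leq t_k<1$ by \eqref{tb}. Define recursively $\rho_1=1$, $h_k=t_k\rho_k$ and $\rho_{k+1}^2=(1-t_k^2)\rho_k^2>0$. Put
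\[
z=\sum_{k=1}^nw_ka_k=\sum_{k=1}^n(w_k\rho_k+T_kh_k)e_k=\sum_{k=1}^n\rho_kb_ke_k.
\]
For $k<n$, \eqref{tb} gives
\[
\ip{z}{a_{k+1}-a_k}=\rho_k^2(1-t_k)\bigl[(1+t_k)b_{k+1}-b_k\bigr]=0.
\]
Thus $\ip{z}{a_k}=b_1$ for all $k\leq n$, and $\|z\|^2=b_1$. The last term of \eqref{key} vanishes at $(\rho_k,h_k)$. Summing \eqref{key} over $k$ gives
\begin{equation}\label{B}
B:=b_1-\|y\|^2=(U_0-1)+(1-U_n)\rho_{n+1}^2\geq(U_0-U_n)\rho_{n+1}^2\geq(1-\cos^{2n}\theta)\rho_{n+1}^2>0.
\end{equation}

Take $\varepsilon>0$ and $p=\varepsilon+b_1/\varepsilon$. On the event of Lemma~\ref{L:hide}, $\xi_n$ is supported on types at most $n$. Whatever its weights and its total mass $s$,
\begin{align*}
\Bigl\|\sum_x\omega_xa_{j(x)}\Bigr\|^2&\geq2\sum_x\omega_x\ip{z}{a_{j(x)}}-\|z\|^2=(2s-1)b_1,\\
(p-\varepsilon s)^2&\geq(p-\varepsilon)^2+2(1-s)b_1.
\end{align*}
Adding these inequalities and using \eqref{hardxi} and \eqref{hardnu}, we get
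\begin{equation}\label{excess}
\MMD^2(\mu,\xi_n)-\MMD^2(\mu,\nu)\geq B-\frac{1+\sigma^2}{L}.
\end{equation}

(i) Take $\sigma'=1$, and let $\varepsilon,\sigma\to0$ and $L\to\infty$. Then $\tau(\nu)\to1$ and $V(\nu)\to\rho_{n+1}^2$, so $\Gamma_n(\theta,\nu)\to B$ by \eqref{GammaU}. The right side of \eqref{excess} has the same positive limit, which proves the claim for $\theta<\pi/(2n)$. For the angle $\pi/(2n)$, run the construction with a smaller $\theta$ such that $1-\cos^{2n}\theta>(1-\delta)\eta_n$, and use \eqref{B}.

(ii) Fix $\alpha,\varepsilon\in(0,1)$ with $\alpha^2/(1+2\varepsilon^2)>1-\delta$. Take $\theta=\alpha\pi/(2n)$, $\sigma=\varepsilon$ and $L=n^2$. By \eqref{tb},
\[
b_1\leq\frac{\theta}{\sin(\alpha\pi/2)\cos(\alpha\pi/2)}=O(1/n).
\]
By \eqref{B}, $1-\rho_{n+1}^2=\|y\|^2<b_1$. The right side of \eqref{excess} is thus at least $(\alpha^2-o(1))\pi^2/(4n)$. For large $n$ we have $p<1$, and we take $\sigma'^2=1+2\varepsilon^2-p^2$. Then $K(x,x)=1+2\varepsilon^2$ on all of $\X$, and \eqref{hardnu} gives $M_C^2\leq\MMD^2(\mu,\nu)=O(1/n)$. Dividing $K$ by $1+2\varepsilon^2$, which does not affect Lemma~\ref{L:hide}, completes the proof.
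\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th:four}]
Let $N_k=k(k+1)/2$ and $\delta=1/n$, and let $e_0,\dots,e_n,f_1,\dots,f_L$ be orthonormal. Each candidate is a pair $(u,c)$, with feature vector $u-(c/H)e_0$. We use the $n$ pairs
\[
u_k=e_k-\Bigl(1-\frac1k\Bigr)e_{k-1},\qquad c_k=\frac{(1-\delta)(k-1)^2}{2kN_k},\qquad k=1,\dots,n,
\]
and the $L$ pairs $((1+\delta)^{1/2}f_j,0)$. The target is the Dirac measure at one more point, with feature $He_0$. These features are linearly independent. If $\bar u$ and $\bar c$ denote means under a probability measure $\xi$, then
\[
\MMD^2(\mu,\xi)=H^2+\|\bar u\|^2+2\bar c+\bar c^{\,2}/H^2.
\]

GM produces $\xi_k=N_k^{-1}\sum_{l\leq k}l\,\delta_{x_l}$. Suppose that it has selected the first $k-1$ pairs in order, so that $\sum_{l<k}l\,u_l=(k-1)e_{k-1}$. Up to a term that vanishes as $H\to\infty$, it next minimises
\[
J(u,c)=2k(k-1)\ip{e_{k-1}}{u}+k^2\|u\|^2+2kN_kc.
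\]
We have $J(u_k,c_k)=k^2-\delta(k-1)^2$. Every other candidate has $J\geq k^2\|u\|^2\geq k^2$, the last inequality being strict when $k=1$. For large $H$, GM therefore selects the $n$ pairs $(u_k,c_k)$ in order.

Let $\nu$ be uniform on the other $L$ candidates. Then $0<V(\nu)\leq1+\delta$ and $\MMD^2(\mu,\nu)=H^2+(1+\delta)/L$. If $L$ is so large that $(1+\delta)/L\leq n^2/N_n^2$, then
\[
\MMD^2(\mu,\xi_n)-\MMD^2(\mu,\nu)\geq\frac{2}{N_n}\sum_{k=1}^nk\,c_k
=\frac{1-\delta}{N_n}\sum_{k=1}^n\frac{(k-1)^2}{N_k}=\frac{4-o(1)}{n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th:log}]
In the family above, take $\varepsilon=p=0$, $\sigma'^2=1+\sigma^2$ and $h_k=1/[2(k+r)]$ for $k\leq n$. For $1\leq j\leq n$,
\[
\sum_{l\geq j}h_l^2<\frac1{4(j+r-1)}\leq\frac{1+1/r}{4(j+r)}.
\]
In particular $\|y\|^2<1/(4r)$ and $\rho_j\geq\rho_j^2\geq1-1/(4r)$. Hence
\[
\ip{y}{a_j-y}=\rho_jh_j-\sum_{l\geq j}h_l^2\geq\frac{1-3/(2r)}{4(j+r)}.
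\]
Let $\bar a=n^{-1}\sum_ka_{j(x_k)}$. On the event of Lemma~\ref{L:hide},
\[
\|\bar a\|^2-\|y\|^2\geq2\ip{y}{\bar a-y}\geq\frac{1-3/(2r)}{2n}\sum_{k=1}^n\frac1{k+r}
\geq\frac{1-3/(2r)}{2n}\,\log\frac{n+r+1}{r+1}.
\]
Divide $K$ by its constant diagonal value $1+\sigma^2$. By \eqref{hardxi} and \eqref{hardnu},
\[
\MMD^2(\mu,\xi_n)-M_C^2\geq\frac{\|\bar a\|^2-\|y\|^2}{1+\sigma^2}-\frac1L,\qquad
M_C^2\leq\frac1n+\|y\|^2+\frac1L.
\]
Since $1-3/(2r)>1-2/r$ and $\|y\|^2<1/(4r)$, both claims follow for small $\sigma$ and large $L$.
\end{proof}

\end{document}
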